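\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Fell}{\mathbf F}
\newcommand{\Kell}{\mathbf K}
\newcommand{\va}{\mathsf a}
\newcommand{\vb}{\mathsf b}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\im}{Im}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\enspace}

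\begin{document}
\title{An Elementary Proof of the Minimax Rate for Linear Functionals in Proportionally High-Dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear model with $n$ observations, $p=\gamma n>n$ covariates, and an unknown design covariance with eigenvalues in $[\ell,\kappa\ell]$. Lu (2026) proved that, without sparsity, the minimax squared error for a linear functional of the coefficients has order $n^{-\alpha(\kappa,\gamma)}$, with $\alpha$ a ratio of elliptic integrals. We give a short, self-contained proof of both bounds, with no logarithmic loss. For the upper bound we show that a $U$-statistic of logarithmic order attains the rate. Its variance is bounded by a counting argument and a Bessel-type inequality, so no local law is needed, and four moments of the design and two of the noise suffice. For the lower bound we compare two priors that differ only in the sign of the coefficient vector, and bound their distance by one contour integral.
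\end{abstract}

\section{Introduction}\label{sec:intro}

A single regression coefficient can often be estimated when the whole coefficient vector cannot. Consider the model $Y=X\beta+\varepsilon$ with $n$ observations and $p=\gamma n$ covariates, where $\gamma>1$, and let the target be $\beta_v=v^\top\beta$ for a given unit vector $v$. Suppose we know only that $\beta$ has bounded norm and that the design covariance $\Sigma$ has its spectrum in $[\ell,L]$. How well $\beta_v$ can be estimated then depends on $\gamma$ and on $\kappa=L/\ell$.

\citet{Lu2026} determined this dependence. The main theorem of that paper states that
\begin{equation}\label{eq:main}
 \inf_{\widetilde\beta_v}\ \sup_{P\in\mathcal P(n,p,\gamma,\kappa)}
 \E_P(\widetilde\beta_v-\beta_v)^2\asymp n^{-\alpha(\kappa,\gamma)},
\end{equation}
for the model family and the exponent recalled in Section~\ref{sec:setup}. Lu's upper bound comes from the Bocca estimator, a contour integral of ridge estimators with data-driven complex penalties. Its analysis uses the local laws and eigenvalue rigidity of \citet{KY2017}, a stability theory for the inverse of the empirical Stieltjes transform, and a sixth-order cumulant expansion. Lu's lower bound uses a spiked covariance with a determinant-tilted prior, a device going back to \citet{VG2018} and \citet{KV2018}, together with a quantitative Marchenko--Pastur approximation that handles the spectral edges. We know of no other proof of \eqref{eq:main}.

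An older approach to unknown covariance replaces $\Sigma^{-1}$ by a polynomial in $\Sigma$ and estimates each monomial without bias. \citet{KV2018} used it for the unexplained variance. \citet{CLM2024} used it for regression coefficients and obtained consistency; see the account in \citet[Sections~1 and~7]{Lu2026}. The estimators are related to the higher-order influence functions of \citet{Robins2008}, which \citet{LLGL2026} analyze at logarithmic order by graph counting when the dimension is $o(n)$. The obstacle to reaching \eqref{eq:main} in this way is the variance. At degree $k$, the bound of \citet[Theorem~1]{KV2018} carries a factor $k^{O(k)}$, whereas here $k\asymp\log n$ and even a factor $k$ would spoil the rate. The polynomial has to be treated as a whole, as \citet{BST2026} do in quantum spectrum estimation.

This paper proves \eqref{eq:main} by elementary means. We show that the $U$-statistic attached to a polynomial $g$ has variance at most a constant times $n^{-1}\max|g|^2$, the maximum being over the circle $|z-L|=\sqrt\gamma L$. No random matrix is inverted, and all of the tools listed above for the upper bound become unnecessary. The argument also covers a larger model than Lu's. For the lower bound we keep the tilted prior but change the hypotheses and the weights. The distance between the hypotheses is then governed by a rational function that is uniformly small up to the spectral edges, so the Marchenko--Pastur law is not needed. The only spectral estimate we quote is the classical bound on the extreme singular values of a Gaussian matrix.

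Several ideas are taken from \citet{Lu2026} and reproved here: the extremal filter, the use of its zeros as spikes and of its residues in the weights, the form of the tilted prior and its log-concavity, and the comparison of the spiked design with two Gaussian matrices. We do not reprove Lu's results about the Bocca estimator itself, such as its risk bound and asymptotic normality.

\smallskip
\noindent{\bf Paper organization.} Section~\ref{sec:setup} recalls the model. Sections~\ref{sec:estimator} and~\ref{sec:lower} state the upper and lower bounds, which are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. Appendix~\ref{app:elliptic} constructs the filter used in both, and Appendix~\ref{app:support} records three textbook facts.

\smallskip
\noindent{\bf Notation.} We put $[m]=\{1,\ldots,m\}$. The set $\mathcal I_m$ consists of the $m$-tuples of distinct elements of $[n]$, and $(n)_m$ is its cardinality. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\TV$ total variation distance. Circles are oriented counterclockwise. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed model constants and on the bounds for $\gamma$. Throughout, $n$ is sufficiently large.

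\section{Problem Setup}\label{sec:setup}

Let $0<\ell<L$, $B_0>0$, $\bar\sigma>0$ and $M_4\ge3$ be fixed, with $\kappa=L/\ell$. The ratio $\gamma=p/n$ may vary with $n$ within a compact subset of $(1,\infty)$. We observe $(X,Y)\in\R^{n\times p}\times\R^n$, where
\begin{equation}\label{eq:model}
 X=Z\Sigma^{1/2},\qquad Y=X\beta+\varepsilon,\qquad
 \ell I_p\preceq\Sigma\preceq LI_p,\qquad \|\beta\|\le B_0 .
\end{equation}
The matrix $Z$ has iid entries with mean zero, variance one and fourth moment at most $M_4$. The vector $\varepsilon$ is independent of $Z$, with iid centered entries of variance $\sigma^2\in(0,\bar\sigma^2]$. Let $\mathcal P_4$ be the resulting family of laws, and $\mathcal G$ the subfamily with Gaussian $Z$ and $\varepsilon$. Lu's family also bounds every higher moment of $Z_{11}$ and $\varepsilon_1$, by constants large enough that
\[
 \mathcal G\subseteq\mathcal P(n,p,\gamma,\kappa)\subseteq\mathcal P_4 .
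\]
Thus \eqref{eq:main} follows from an upper bound over $\mathcal P_4$ and a lower bound over $\mathcal G$.

Replacing $(X,\beta)$ by $(X/\sqrt L,\sqrt L\beta)$ changes only constants. From now on, $L=1$ and $\ell=1/\kappa$.

\subsection{Elliptic-Integral Notation}

For $0<m<1$, let $\Fell(\varphi\mid m)=\int_0^\varphi(1-m\sin^2t)^{-1/2}\dd t$ and $\Kell(m)=\Fell(\pi/2\mid m)$. The exponent in \eqref{eq:main} is
\begin{equation}\label{eq:alpha}
 \alpha=\alpha(\kappa,\gamma)=1-\frac{\Fell(\arcsin(\xi/\rho)\mid\rho^2)}{\Kell(\rho^2)},
 \qquad \xi=\frac{\sqrt\gamma-1}{\sqrt\gamma+1},\qquad
 \rho=\frac{\sqrt\gamma-1+\kappa^{-1}}{\sqrt\gamma+1-\kappa^{-1}}.
\end{equation}

\section{The Moment Estimator}\label{sec:estimator}

Let $X_i^\top$ be the $i$th row of $X$. For a real polynomial $g(z)=1-\sum_{k=1}^Jc_kz^k$, define
\begin{equation}\label{eq:estimator}
 \widehat\beta_v(g)=\sum_{k=1}^Jc_k\widehat U_k,\qquad
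 \widehat U_k=\frac1{(n)_k}\sum_{\mathbf i\in\mathcal I_k}
 (v^\top X_{i_1})(X_{i_1}^\top X_{i_2})\cdots(X_{i_{k-1}}^\top X_{i_k})Y_{i_k}.
\end{equation}
This is the moment estimator discussed in Section~\ref{sec:intro}; only our choice of $g$ will differ. Since $\E\widehat U_k=v^\top\Sigma^k\beta$, its bias is $-v^\top g(\Sigma)\beta$.

\subsection{Bias--Variance Trade-Off}

Put $\Gamma=\{z\in\C:|z-1|=\sqrt\gamma\}$ and
\[
 B(g)=\max_{x\in[\ell,1]}|g(x)|^2,\qquad V(g)=\max_{z\in\Gamma}|g(z)|^2.
\]
Our first result, proved in Appendix~\ref{app:generic}, is the analogue for \eqref{eq:estimator} of Lu's risk bound for the Bocca estimator.

\begin{theorem}\label{thm:generic}
For every real polynomial $g$ of degree $J\le n^{1/5}$ with $g(0)=1$,
\[
 \sup_{P\in\mathcal P_4}\E_P(\widehat\beta_v(g)-\beta_v)^2\lesssim B(g)+\frac{V(g)}n .
\]
\end{theorem}

The next proposition supplies the function that balances the two terms. Up to sign, it is Lu's unnormalized hyperbolic cosine filter. The lower bound requires slightly perturbed parameters, so we allow for them here. The proof is in Appendix~\ref{app:elliptic}.

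\begin{proposition}\label{prop:filter}
Let $\delta=1/\log n$. There is an integer $K\asymp\log n$ with the following property. Whenever $|a-\ell|\le\delta$ and $|R-\sqrt\gamma|\le\delta$, there is a function $f$, holomorphic near the closed disk $\mathbb D=\{|z-1|\le R^2\}$ and real on the real axis, such that:
\begin{enumerate}
\item[\textup{(i)}] $|f|\le1$ on $[a,1]$, and $|f(0)|\asymp n^{\alpha/2}$;
\item[\textup{(ii)}] $|f|\lesssim\sqrt n$ for $|z-1|=R$, and $|f|\lesssim n$ on $\mathbb D$;
\item[\textup{(iii)}] $|f|\gtrsim\sqrt n$ for $R-\delta\le|z-1|\le R^2$;
\item[\textup{(iv)}] $f$ has exactly $K$ zeros $z_1,\ldots,z_K$ in $\mathbb D$; they lie in $(a,1)$ and satisfy
\[
 |f'(z_k)|\gtrsim K/\sqrt{(z_k-a)(1-z_k)}.
\]
\end{enumerate}
\end{proposition}

Truncating $f$ gives the upper half of \eqref{eq:main}, as verified in Appendix~\ref{app:rate}.

\begin{theorem}\label{thm:upper}
Take $a=\ell$ and $R=\sqrt\gamma$ in Proposition~\ref{prop:filter}. Let $f_J$ be the Taylor polynomial of $f$ at $z=1$ of degree $J=\lceil4\log n/\log\gamma\rceil$, and put $g=f_J/f_J(0)$. Then
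\[
 \sup_{P\in\mathcal P_4}\E_P(\widehat\beta_v(g)-\beta_v)^2\lesssim n^{-\alpha(\kappa,\gamma)} .
\]
\end{theorem}

\subsection{Computation}

Although \eqref{eq:main} does not require it, the rate can be attained with polynomially many arithmetic operations once the $c_k$ are given. We use color coding \citep{AYZ1995}, as \citet{DHS2020} do for self-avoiding walk estimators. Color the observations independently and uniformly with $k$ colors. Let $\widetilde U_k$ be obtained from $\widehat U_k$ by keeping only tuples with distinct colors and multiplying by $k^k/k!\le e^k$. Its conditional mean given the data is $\widehat U_k$. Given the inner products, a recursion over the last index and the set of colors used evaluates it in $O(2^kn^2)$ operations.

Write $\widehat U_k=\sum_Ah_A$, grouping tuples by their underlying set $A$. By symmetry, $\E[h_Ah_{A'}]$ is the second moment of the conditional mean of $h_A$ given the observations in $A\cap A'$, so it is nonnegative. Hence $\E\widetilde U_k^2\le e^{2k}\E\widehat U_k^2$. For $k\le J$ this is $n^{O(1)}$, by Theorem~\ref{thm:generic} applied to $1-z^k$. Cauchy's estimate on $|z|=\sqrt\gamma-1$ gives $|c_k|\le n^{O(1)}$. Averaging over $n^{O(1)}$ independent colorings therefore reproduces $\widehat\beta_v(g)$ to within mean squared error $1/n$.

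\section{Information-Theoretic Lower Bound}\label{sec:lower}

The other half of \eqref{eq:main} already holds for Gaussian data. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every unit vector $v$,
\[
 \inf_{\widetilde\beta_v}\ \sup_{P\in\mathcal G}\E_P(\widetilde\beta_v-\beta_v)^2\gtrsim n^{-\alpha(\kappa,\gamma)} .
\]
\end{theorem}

\begin{remark}
Here is the plan for the first coordinate. We draw a random pair $(\Sigma,\beta)$ whose coefficient $\beta_1=b$ is deterministic, and compare it with $(\Sigma,-\beta)$. Let $W$ be the design without its first column. Given $W$, the first column and $Y$ are jointly Gaussian, and the sign affects only their cross-covariance. This cross-covariance is a multiple of $H(WW^\top/n)$ for a rational function $H$, and $b$ is a multiple of $H(0)$. So we want $H=O(n^{-1/2})$ on the spectrum of $WW^\top/n$, with $|H(0)|$ as large as possible. The residue theorem applied to $1/f$ yields such a function with $|H(0)|\asymp n^{-\alpha/2}$.
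\end{remark}

\medskip
\noindent{\bf Use of AI.} This paper, including its proofs, was written by Claude, an AI system.

\appendix
\section*{Appendix}

\section{Proofs of Upper Bounds}\label{app:upper}

\subsection{The Risk Bound for a General Polynomial}\label{app:generic}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The squared bias is at most $B_0^2B(g)$. It remains to show that $\Var\widehat\beta_v(g)\lesssim V(g)/n$.

\proofstep{Absorbing the noise.}
Given $X$, the estimator is affine in $\varepsilon$, so its variance depends on the noise law only through $\sigma^2$. We may therefore assume that $\varepsilon_i/\sigma$ has the law of $Z_{11}$. Put $N=p+1$, $\zeta_i=(Z_{i1},\ldots,Z_{ip},\varepsilon_i/\sigma)^\top$, and
\[
 S=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad
 \va=\begin{pmatrix}\Sigma^{1/2}v\\0\end{pmatrix},\qquad
 \vb=\begin{pmatrix}\Sigma^{1/2}\beta\\ \sigma\end{pmatrix},\qquad
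 \Delta_i=\zeta_i\zeta_i^\top-I_N .
\]
Then $\|\va\|,\|\vb\|\lesssim1$, and the summand of $\widehat U_k$ is
\begin{equation}\label{eq:kernel}
 \va^\top(I+\Delta_{i_1})S(I+\Delta_{i_2})S\cdots S(I+\Delta_{i_k})\vb .
\end{equation}
Let $G_z=(zI-S)^{-1}$ and $M_z=SG_z$. For $z\in\Gamma$ and $x\in[0,1]$,
\begin{equation}\label{eq:circle}
 |z-x|\ge\sqrt\gamma-1+x\ge\sqrt\gamma\,x,
 \qquad\text{so}\qquad \|G_z\|\lesssim1,\quad\|M_z\|\le\gamma^{-1/2}.
\end{equation}

\proofstep{Orthogonal decomposition.}
We write out the decomposition of \citet{Hoeffding1948}. For $\mathbf i\in\mathcal I_m$, set
\[
 T_z(\mathbf i)=\va^\top G_z\Delta_{i_1}M_z\Delta_{i_2}M_z\cdots M_z\Delta_{i_m}G_z\vb .
\]
Expand \eqref{eq:kernel} and average over $\mathcal I_k$. The terms with exactly $m\ge1$ factors $\Delta$ add up to the average over $\mathbf i\in\mathcal I_m$ of
\[
 \sum_{\substack{r_0,\ldots,r_m\ge0\\ r_0+\cdots+r_m=k-m}}
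 \va^\top S^{r_0}\Delta_{i_1}S^{r_1+1}\cdots S^{r_{m-1}+1}\Delta_{i_m}S^{r_m}\vb
 =\frac1{2\pi\ii}\oint_\Gamma z^kT_z(\mathbf i)\dd z .
\]
The equality follows from the expansion $G_z=\sum_{r\ge0}S^rz^{-r-1}$ at infinity, since $\Gamma$ encloses $[0,1]$. The integral vanishes for $0\le k<m$. Hence
\[
 \widehat\beta_v(g)-\E\widehat\beta_v(g)
 =-\sum_{m=1}^J\frac1{(n)_m}\sum_{\mathbf i\in\mathcal I_m}\frac1{2\pi\ii}\oint_\Gamma g(z)T_z(\mathbf i)\dd z .
\]
The $\Delta_i$ are iid and centered, so $\E[T_z(\mathbf i)T_w(\mathbf j)]=0$ unless $\mathbf j$ is a reordering of $\mathbf i$. Therefore
\begin{equation}\label{eq:variance}
 \Var\widehat\beta_v(g)=\sum_{m=1}^J\frac1{(n)_m}\,\frac1{(2\pi\ii)^2}
 \oint_\Gamma\oint_\Gamma g(z)g(w)\,C_m(z,w)\dd z\dd w,
\end{equation}
where $C_m(z,w)=\sum_{\mathbf j}\E[T_z(1,\ldots,m)T_w(\mathbf j)]$ and $\mathbf j$ runs over the orderings of $[m]$. Note that $(n)_m\ge n^m(1-m^2/n)\ge n^m/2$.

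Two lemmas, proved in Appendices~\ref{app:count} and~\ref{app:bessel}, control \eqref{eq:variance}.

\begin{lemma}[Leading covariance]\label{lem:count}
Let
\[
 \Xi_m(z,w)=\bigl[(\va^\top G_zG_w\va)(\vb^\top G_zG_w\vb)+(\va^\top G_zG_w\vb)^2\bigr]\bigl(\tr M_zM_w\bigr)^{m-1}.
\]
For $z,w\in\Gamma$ and $1\le m\le n^{1/5}$, we have $|C_m(z,w)-\Xi_m(z,w)|\lesssim m^4n^{m-2}+\ind\{m=1\}$.
\end{lemma}

\begin{lemma}[Bessel-type inequality]\label{lem:bessel}
Let $x_1,x_2,\ldots\in[0,1]$, and put $\varphi_0=1$ and $\varphi_r(z)=\prod_{s=1}^r\sqrt\gamma\,x_s/(z-x_s)$. For every continuous $F$ on $\Gamma$,
\[
 \sum_{r\ge0}\Bigl|\frac1{2\pi\ii}\oint_\Gamma F(z)\varphi_r(z)\dd z\Bigr|^2\le\gamma\max_\Gamma|F|^2 .
\]
\end{lemma}

\proofstep{Summing over the orders.}
By Lemma~\ref{lem:count}, replacing $C_m$ by $\Xi_m$ in \eqref{eq:variance} costs $O\bigl(V(g)(J^5n^{-2}+n^{-1})\bigr)=O(V(g)/n)$.

Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $S$, and $\va_k,\vb_k$ the coordinates of $\va,\vb$ in a corresponding orthonormal eigenbasis. Draw $x_1,x_2,\ldots$ independently and uniformly from the $p$ eigenvalues of $\Sigma$. Since $p=\gamma n$,
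\[
 (\tr M_zM_w)^{m-1}=n^{m-1}\,\E_x[\varphi_{m-1}(z)\varphi_{m-1}(w)] .
\]
With $F_{kl}(z)=g(z)/((z-\lambda_k)(z-\lambda_l))$, the contribution of the $\Xi_m$ to \eqref{eq:variance} is thus
\[
 \frac1n\sum_{k,l=1}^N(\va_k^2\vb_l^2+\va_k\vb_k\va_l\vb_l)\;
 \E_x\sum_{m=1}^J\frac{n^m}{(n)_m}\Bigl(\frac1{2\pi\ii}\oint_\Gamma F_{kl}\,\varphi_{m-1}\dd z\Bigr)^2 .
\]
By Lemma~\ref{lem:bessel} and \eqref{eq:circle}, the inner sum is $O(V(g))$. The absolute values of the coefficients sum to at most $2\|\va\|^2\|\vb\|^2$. So this contribution is also $O(V(g)/n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
Let $\chi=\E Z_{11}^4-3$ and $\mu=\max\{1,|\chi|\}$. Let $\Lambda_1,\ldots,\Lambda_m$ be independent $N\times N$ diagonal matrices of independent uniform signs. Since $\zeta_i$ has iid standardized coordinates,
\[
 \E[(\Delta_i)_{rr'}(\Delta_i)_{ss'}]
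 =\ind\{r=s,\,r'=s'\}+\ind\{r=s',\,r'=s\}+\chi\,\E[(\Lambda_i)_{rr'}(\Lambda_i)_{ss'}].
\]
Call these three terms the \emph{parallel}, \emph{reversed} and \emph{diagonal} types. Each $\Delta_i$ occurs once in the first product $T_z(1,\ldots,m)$ and once in the second product $T_w(\mathbf j)$. Writing both in coordinates expresses $C_m$ as a sum over \emph{diagrams}, a diagram being an ordering $\mathbf j$ together with a type for each $i\in[m]$.

\proofstep{The value of a diagram.}
Form a graph whose $4m$ vertices are the row and column indices of the $2m$ factors $\Delta$. Each of the $2(m-1)$ factors $M_z$ or $M_w$ gives an edge, called a \emph{link}, from the column index on its left to the row index on its right. Each $i$ gives two edges, called \emph{ties}, among the four vertices of the two copies of $\Delta_i$. The parallel type ties row to row and column to column. The reversed type ties the row of each copy to the column of the other. The diagonal type ties the row of each copy to its own column, through the matrix $\Lambda_i$.

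Every vertex lies on one tie, and all but the four end vertices lie on one link. So the graph consists of two paths and some number $c$ of cycles, along which links and ties alternate. Fix the signs and sum over all indices. Each path gives a bilinear form, and each cycle gives the trace of a product of $N\times N$ matrices. If $t$ of the types are diagonal, \eqref{eq:circle} and $(N/\gamma)^{m-1}\le e\,n^{m-1}$ bound the absolute value of the diagram by a constant times
\begin{equation}\label{eq:value}
 \mu^t\gamma^{-(m-1)}N^c\lesssim\mu^tn^{m-1-j},\qquad\text{where } j=m-1-c .
\end{equation}

\proofstep{The number of diagrams.}
A tie stays within one sample index, while a link joins two different ones. So every cycle has at least two links, and $j\ge0$. Call a cycle \emph{short} if it has exactly two. If there are $q$ short cycles, counting links gives $2q+3(c-q)\le2(m-1)$, that is, $q\ge m-1-3j$.

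The two links of a short cycle join the same two sample indices, so one comes from each product. These indices are therefore some $i,i+1$ that are also adjacent in $\mathbf j$. Both have parallel type if $\mathbf j$ keeps their order, and both have reversed type otherwise.

Cut the sequence $1,\ldots,m$ at each link of the first product that is not on a short cycle. This leaves $m-q\le3j+1$ blocks. By the previous paragraph, each block has a single type and appears contiguously in $\mathbf j$, forwards if parallel and backwards if reversed, and diagonal blocks are singletons. Thus $t\le3j+1$. Moreover, the diagram is determined by listing the smallest element and the type of each block, in the order in which the blocks appear in $\mathbf j$. Hence at most $(3m+1)^{3j+1}$ diagrams have a given $j$.

\proofstep{Conclusion.}
By \eqref{eq:value}, the diagrams with $j\ge1$ contribute at most a constant times
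\[
 n^{m-1}\sum_{j\ge1}\bigl((4\mu m)^4/n\bigr)^j\lesssim m^4n^{m-2}.
\]
If $j=0$, there is a single block. The all-parallel and all-reversed diagrams give the two terms of $\Xi_m$. A single diagonal block requires $m=1$ and contributes $O(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bessel}}\label{app:bessel}

We adapt the induction in the standard proof of Littlewood's subordination principle; see \citet[Chapter~1]{Shapiro1993}.

\begin{proof}
Let $\|\cdot\|_\Gamma$ be the $L^2$ norm for the uniform probability measure on $\Gamma$. We claim that $\|\sum_{r=0}^md_r\varphi_r\|_\Gamma^2\le\sum_{r=0}^m|d_r|^2$ for all complex $d_r$. Write the sum as $d_0+\varphi_1\psi$, where $\psi$ is the analogous sum for $d_1,\ldots,d_m$ and the sequence $x_2,x_3,\ldots$. The function $\varphi_1\psi$ is holomorphic on and outside $\Gamma$ and vanishes at infinity, so its mean over $\Gamma$ is zero. Also $|\varphi_1|\le1$ on $\Gamma$, by \eqref{eq:circle}. Hence
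\[
 \|d_0+\varphi_1\psi\|_\Gamma^2=|d_0|^2+\|\varphi_1\psi\|_\Gamma^2\le|d_0|^2+\|\psi\|_\Gamma^2,
\]
and the claim follows by induction on $m$. Now let $d_r$ be the complex conjugate of $(2\pi\ii)^{-1}\oint_\Gamma F\varphi_r\dd z$. By the Cauchy--Schwarz inequality,
\[
 \sum_{r=0}^m|d_r|^2=\frac1{2\pi\ii}\oint_\Gamma F\sum_{r=0}^md_r\varphi_r\dd z
 \le\sqrt\gamma\,\|F\|_\Gamma\Bigl(\sum_{r=0}^m|d_r|^2\Bigr)^{1/2}.\qedhere
\]
\end{proof}

\subsection{The Optimal Polynomial}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Proposition~\ref{prop:filter}(ii) and Cauchy's estimate, the $k$th Taylor coefficient of $f$ at $1$ is $O(n\gamma^{-k})$. So $|f-f_J|\lesssim n\gamma^{-J/2}\le1/n$ on and inside $\Gamma$. Parts (i) and (ii) then give $B(g)\lesssim n^{-\alpha}$ and $V(g)\lesssim n^{1-\alpha}$, and Theorem~\ref{thm:generic} applies.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lower}

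The family $\mathcal G$ is invariant under rotations of the covariates, so we take $\beta_v=\beta_1$.

\subsection{Construction of the Two Priors}

Take $K$ and $\delta$ from Proposition~\ref{prop:filter}, and apply it with
\[
 a=\ell+\delta,\qquad R^2=(d-K-1)/n,\qquad\text{where } d=p-1 .
\]
For $k\in[K]$, define
\[
 D_k=\frac1{z_k}-1,\qquad t_k=R^2-1+z_k,\qquad m_k=(z_k-a)(1-z_k),\qquad
 w_k=\frac{R^2-(1-z_k)^2}{z_k^2f'(z_k)},
\]
and put $w_0=(R^2-1)/f(0)$, $D=\diag(D_1,\ldots,D_K)$ and $\omega=2/(1+\kappa)$. Let $\tau\in(0,1)$ be a small constant to be chosen; implied constants will not depend on it. Define $s,u\in\R^K$ and $b\in\R$ by
\[
 s_k=\tau\sqrt{m_k/K},\qquad u_k=\tau^2w_k/s_k,\qquad b=\tau^2w_0/\omega .
\]
Proposition~\ref{prop:filter}(iv) gives $|w_k|\lesssim\sqrt{m_k}/K$. Together with part (i), this yields
\begin{equation}\label{eq:sizes}
 \|s\|\le\tau,\qquad\|u\|\lesssim\tau,\qquad|b|\asymp\tau^2n^{-\alpha/2}.
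\end{equation}

Draw $V=(V_1,\ldots,V_K)\in\R^{d\times K}$ from the law $\Pi$ with density proportional to
\begin{equation}\label{eq:prior}
 \det(I_d+VDV^\top)^{-n/2}\exp\Bigl(-\frac n2\sum_{k=1}^Kt_k\|V_k\|^2\Bigr).
\end{equation}
Given $V$, let $W\in\R^{n\times d}$ have iid $N(0,(I_d+VDV^\top)^{-1})$ rows. Independently draw $\eta\sim N(0,\omega I_n)$ and $\varepsilon\sim N(0,\bar\sigma^2I_n)$. Under the hypothesis with sign $\pm$, the design is $X=(X_{\cdot1},W)$, and
\begin{equation}\label{eq:hypotheses}
 X_{\cdot1}=WVs+\eta,\qquad Y=\pm(WVu+b\eta)+\varepsilon .
\end{equation}
Given $V$, this is a Gaussian linear model $Y=X\beta+\varepsilon$ with $\beta=\pm(b,\,V(u-bs))$. Let $P_\pm$ be the law of $(X,Y)$ after averaging over $V$, and let $\mathcal C=\{V:\|V\|^2\le1+\delta\}$.

We need the following three lemmas, proved in Appendices~\ref{app:valid}--\ref{app:residue}.

\begin{lemma}[Admissibility]\label{lem:valid}
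If $\tau$ is small enough, both models \eqref{eq:hypotheses} belong to $\mathcal G$ for every $V\in\mathcal C$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:gram}
We have $\Pi(\mathcal C^c)=o(1)$.
\end{lemma}

\begin{lemma}[Uniform cancellation]\label{lem:residue}
Let $\psi_k(x)=x/(t_k+D_kx)$ and $H=w_0+\sum_{k=1}^Kw_k\psi_k$. Then $|H|\lesssim n^{-1/2}$ on the interval $\mathcal J=[(R-1)^2-\delta^3,(R+1)^2+\delta^3]$.
\end{lemma}

\subsection{The Minimax Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The law of $W$ does not depend on the sign, so we compare the conditional laws given $W$. Write $\widehat S=WW^\top/n$.

\proofstep{The conditional law.}
As a function of $V$, the likelihood of $W$ is proportional to
\[
 \det(I_d+VDV^\top)^{n/2}\exp\Bigl(-\frac12\sum_kD_k\|WV_k\|^2\Bigr).
\]
The determinant cancels the one in \eqref{eq:prior}. Given $W$, the $V_k$ are therefore independent $N(0,(nt_kI_d+D_kW^\top W)^{-1})$, and the $WV_k$ are independent $N(0,\psi_k(\widehat S))$. By \eqref{eq:hypotheses}, $(X_{\cdot1},Y)$ is conditionally a centered Gaussian vector. The diagonal blocks of its covariance do not depend on the sign, and the off-diagonal block is
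\[
 \pm\Bigl(b\omega I_n+\sum_ks_ku_k\psi_k(\widehat S)\Bigr)=\pm\tau^2H(\widehat S).
\]
This covariance dominates that of $(\eta,\pm b\eta+\varepsilon)$, which consists of $2\times2$ blocks with determinant $\omega\bar\sigma^2$ and bounded trace. Its smallest eigenvalue is thus $\gtrsim1$. By Lemmas~\ref{lem:tv} and~\ref{lem:residue}, whenever the spectrum of $\widehat S$ lies in $\mathcal J$, the two conditional laws are at total variation distance $\lesssim\tau^2\|H(\widehat S)\|_F\lesssim\tau^2$.

\proofstep{The spectrum.}
Given $V$, the row covariance of $W$ is at most $I_d$, and it dominates the projection onto a $(d-K)$-dimensional subspace orthogonal to the columns of $V$. So $Z_1Z_1^\top\preceq WW^\top\preceq Z_2Z_2^\top$ for standard Gaussian matrices $Z_1$ and $Z_2$ of sizes $n\times(d-K)$ and $n\times d$. Apply Lemma~\ref{lem:ds} with $t=\log n$. With probability $1-o(1)$, the $n$ singular values of $W/\sqrt n$ are within $O(n^{-1/2}\log n)=o(\delta^3)$ of $[R-1,R+1]$, and then the spectrum of $\widehat S$ lies in $\mathcal J$. Hence $\TV(P_+,P_-)\le O(\tau^2)+o(1)$. Fix $\tau$ so small that this is at most $1/2$ and Lemma~\ref{lem:valid} applies.

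\proofstep{Le Cam's two-point method.}
For any estimator $\widetilde\beta_1$, the events $A_\pm=\{|\widetilde\beta_1\mp b|\ge|b|\}$ cover the sample space, so $P_+(A_+)+P_-(A_-)\ge1-\TV(P_+,P_-)\ge1/2$. Averaging the risk over $V\in\mathcal C$ and adding the two signs gives
\[
 2\sup_{P\in\mathcal G}\E_P(\widetilde\beta_1-\beta_1)^2
 \ge b^2\bigl(P_+(A_+)+P_-(A_-)-2\Pi(\mathcal C^c)\bigr)\ge b^2/4,
\]
by Lemmas~\ref{lem:valid} and~\ref{lem:gram}. The theorem follows from \eqref{eq:sizes}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:valid}}\label{app:valid}

\begin{proof}
By \eqref{eq:sizes}, $\|\beta\|\lesssim\tau$ on $\mathcal C$, so $\|\beta\|\le B_0$ for small $\tau$. For $(x_0,x)\in\R\times\R^d$ and $y=V^\top x$, the quadratic form of the precision matrix of a row of $X$ is
\[
 \mathcal Q=\|x\|^2+\sum_kD_ky_k^2+(x_0-s^\top y)^2/\omega .
\]
Since $1<1/\omega<\kappa$, there is a constant $C$ depending only on $\kappa$ such that
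\[
 x_0^2-C(s^\top y)^2\le(x_0-s^\top y)^2/\omega\le\kappa x_0^2+C(s^\top y)^2 .
\]
If $C\tau^2\le1$, the Cauchy--Schwarz inequality gives $C(s^\top y)^2\le\sum_km_ky_k^2$. As $m_k\le D_k$ and $m_k\le1/a-1/z_k$, we obtain
\[
 x_0^2+\|x\|^2\le\mathcal Q\le\kappa x_0^2+\|x\|^2+(1/a-1)\|y\|^2 .
\]
On $\mathcal C$ we have $\|y\|^2\le(1+\delta)\|x\|^2\le(a/\ell)\|x\|^2$, and $(1-a)/\ell\le\kappa-1$. Thus $I_p\preceq\Sigma^{-1}\preceq\kappa I_p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gram}}

We combine Lu's convexity computation with a rescaling argument that is standard for log-concave densities.

\begin{proof}
Recall that $d-K-1=nR^2$, and note that $\det(I_d+VDV^\top)=\det D\cdot\det(V^\top V+D^{-1})$. By Lemma~\ref{lem:jacobian}, $Q=V^\top V$ has density proportional to $e^{-n\Phi(Q)/2}$ on $\{Q\succ0\}$, where
\begin{align*}
 \Phi(Q)&=(R^2-1)\tr(Q-I-\log Q)+\Psi(Q)-\Psi(I),\\
 \Psi(Q)&=\log\det(Q+D^{-1})-\log\det Q+\sum_kz_kQ_{kk}.
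\end{align*}
Put $A=Q^{-1}$ and $B=(Q+D^{-1})^{-1}$, so that $A\succeq B\succ0$. The second derivative of $\Psi$ in a symmetric direction $E$ is $\tr((A-B)E(A+B)E)\ge0$. Its gradient at $I$ vanishes, because $(I+D^{-1})^{-1}=\diag(1-z_k)$. Hence $\Psi\ge\Psi(I)$, and $\Phi$ is convex with $\Phi(I)=0$. On $\mathcal C^c$, some eigenvalue of $Q$ exceeds $1+\delta$, so $\Phi(Q)\gtrsim\delta^2$.

Convexity gives $\Phi((Q+I)/2)\le\Phi(Q)/2$. Changing variables in dimension $K(K+1)/2\le K^2$, we get
\[
 \int_{Q\succ0}e^{-n\Phi(Q)/4}\dd Q\le\int_{Q\succ0}e^{-n\Phi((Q+I)/2)/2}\dd Q
 \le2^{K^2}\int_{Q\succ0}e^{-n\Phi(Q)/2}\dd Q .
\]
That is, $\E e^{n\Phi(Q)/4}\le2^{K^2}$. By Markov's inequality, $\Pi(\mathcal C^c)\le2^{K^2}e^{-cn\delta^2}=o(1)$, where $c>0$ is a constant.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:residue}}\label{app:residue}

\begin{proof}
Fix $x\in\mathcal J$, so that $x>0$, and let
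\[
 \phi(z)=\frac{z(R^2-1+z)}{z-1}=1+R^2+(z-1)+\frac{R^2}{z-1}.
\]
The solutions of $\phi(z)=x$ are $z_\pm=1+y_\pm$, where $y_\pm$ are the roots of $y^2-(x-1-R^2)y+R^2$. Each root either has modulus $R$, or is real and satisfies
$(|y|-R)^2=|y|\,(|x-1-R^2|-2R)\lesssim\delta^3$. So in all cases
\begin{equation}\label{eq:roots}
 1<R-\delta\le|z_\pm-1|\le R+\delta<R^2 .
\end{equation}
We integrate over the circle $|z-1|=R^2$ the function
\[
 F(z)=\frac{1-z}{zf(z)}\cdot\frac{x\,\phi'(z)}{\phi(z)-x}
 =\frac{x(1-z)}{zf(z)}\Bigl(\frac1{z-z_+}+\frac1{z-z_-}-\frac1{z-1}\Bigr).
\]
Its poles in $\mathbb D$ are $0$, $z_1,\ldots,z_K$ and $z_\pm$. All of them are simple, even when $z_+=z_-$; this is why nothing is lost at the spectral edges.

We have $\phi(0)=0$, $\phi(z_k)=-t_k/D_k$ and $\phi'(z)=1-R^2/(z-1)^2$. So the residue at $0$ is $(R^2-1)/f(0)=w_0$, and the residue at $z_k$ is
\[
 -\frac{D_k^2\,\phi'(z_k)}{f'(z_k)}\,\psi_k(x)=w_k\psi_k(x).
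\]
The residue theorem therefore gives
\[
 H(x)=\frac1{2\pi\ii}\oint_{|z-1|=R^2}F(z)\dd z-\sum_\pm\frac{x(1-z_\pm)}{z_\pm f(z_\pm)} .
\]
By \eqref{eq:roots}, the points $z_\pm$ stay a distance $\gtrsim1$ from the origin and from the contour. Every term on the right is then $O(n^{-1/2})$, by Proposition~\ref{prop:filter}(iii).
\end{proof}

\section{Results on the Elliptic Integral}\label{app:elliptic}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
We use the variable $t=1-z$ and put $r=1-a$, so that $0<r<1<R<R^2<R^2/r$.

\proofstep{The conformal map.}
For $\im t\ge0$, define
\[
 \theta(t)=c\int_0^t\frac{\dd s}{\sqrt{s(r-s)(R^2-rs)}},\qquad c=\frac{\pi R}{2\Kell(r^2/R^2)},
\]
with the root positive on $(0,r)$. The substitution $s=r\sin^2\varphi$ shows that $\theta(r)=\pi$. By the Schwarz--Christoffel formula \citep[Chapter~6, Section~2]{Ahlfors1979}, $\theta$ maps the upper half-plane conformally onto a rectangle and extends to a homeomorphism of the closures. The points $0,r,R^2/r,\infty$ go to the vertices $0,\pi,\pi+2\ii h,2\ii h$, for some $h=h(a,R)>0$.

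The map $t\mapsto\overline{\theta(R^2/\bar t)}+2\ii h$ is also conformal onto this rectangle and agrees with $\theta$ at those four points, so it equals $\theta$. Thus inversion in the circle $|t|=R$ corresponds to reflection in the line $\im\theta=h$. Consequently $\im\theta(t)=h$ exactly when $|t|=R$, and by connectedness $\im\theta(t)>h$ when $|t|>R$.

\proofstep{The exponent.}
For $r\le t\le R$, the substitution $y=(R-s)/(R+s)$ gives, with $\varrho=(R-r)/(R+r)$,
\[
 \im\theta(t)=c\int_r^t\frac{\dd s}{\sqrt{s(s-r)(R^2-rs)}}
 =\frac{2c}{R+r}\int_{(R-t)/(R+t)}^{\varrho}\frac{\dd y}{\sqrt{(\varrho^2-y^2)(1-y^2)}} .
\]
Put $y=\varrho\sin\varphi$, take $t=R$ and $t=1$, and compare with \eqref{eq:alpha}. We find
\[
 h=\frac{2c\,\Kell(\varrho^2)}{R+r},\qquad \theta(1)=\pi+\ii h\,\alpha(1/a,R^2).
\]
Choose $K=\lceil\log n/(2h(\ell,\sqrt\gamma))\rceil$. Both $h(a,R)$ and $\alpha(1/a,R^2)$ are smooth and positive on $(0,1)\times(1,\infty)$, and $K\delta\lesssim1$. Hence
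\begin{equation}\label{eq:Kh}
 Kh=\tfrac12\log n+O(1),\qquad K\im\theta(1)=\tfrac\alpha2\log n+O(1).
\end{equation}

\proofstep{The filter.}
Set $f(1-t)=\cos(K\theta(t))$. For real $t<R^2/r$, the point $\theta(t)$ lies on $\ii\R$, $\R$ or $\pi+\ii\R$, so this value is real. By Schwarz reflection, $f$ extends holomorphically to $|z-1|<R^2/r$, a neighborhood of $\mathbb D$. By symmetry it suffices to check (i)--(iv) for $\im t\ge0$. We use \eqref{eq:Kh} and the bounds
\[
 \sinh(K\im\theta)\le|\cos(K\theta)|\le\cosh(K\im\theta).
\]
Part (i) follows because $\theta$ is real on $[0,r]$ and $|f(0)|=\cosh(K\im\theta(1))$. Part (ii) follows because $\im\theta=h$ on $|t|=R$ and $\im\theta\le2h$ everywhere. Since $|\theta'|\lesssim1$ near $|t|=R$, we have $\im\theta\ge h-O(\delta)$ for $|t|\ge R-\delta$, which gives (iii). Finally, $f$ vanishes exactly where $\theta=(k-\frac12)\pi/K$ for some $k\in[K]$. These are $K$ points $z_k\in(a,1)$, and
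\[
 |f'(z_k)|=K\theta'(1-z_k)\ge\frac{cK}{R\sqrt{(1-z_k)(z_k-a)}} .\qedhere
\]
\end{proof}

\section{Supporting Results}\label{app:support}

\begin{lemma}[{\citealp[Theorem~II.13]{DS2001}}]\label{lem:ds}
Let $m\ge n$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all $n$ singular values of an $n\times m$ matrix of iid $N(0,1)$ entries lie in $[\sqrt m-\sqrt n-t,\ \sqrt m+\sqrt n+t]$.
\end{lemma}

\begin{lemma}[{\citealp[Lemma~13.3.1]{Anderson2003}}]\label{lem:jacobian}
If $d\ge K$ and a random $V\in\R^{d\times K}$ has a density of the form $q(V^\top V)$, then $Q=V^\top V$ has density proportional to $(\det Q)^{(d-K-1)/2}q(Q)$ on the positive definite matrices.
\end{lemma}

\begin{lemma}\label{lem:tv}
If $A,B\succeq cI$ with $c>0$, then $\TV(N(0,A),N(0,B))\le\|A-B\|_F/(2c)$.
\end{lemma}

\begin{proof}
The two Kullback--Leibler divergences between these laws add up to
\[
 \tfrac12\tr(A^{-1}B+B^{-1}A-2I)=\tfrac12\|A^{-1/2}(A-B)B^{-1/2}\|_F^2\le\|A-B\|_F^2/(2c^2).
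\]
By Pinsker's inequality, each of them is at least $2\TV^2$.
\end{proof}

\end{document}
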